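# A Lower Bound on the Number of Matrices in a General Zero Point Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a full-dimensional, compact, convex set in $\mathbb{R}^n$. A theorem of Herings, Koshevoy, Talman and Yang gives a zero point of a mapping on $X$ when a boundary condition holds after the mapping is multiplied by a suitable nonsingular matrix. We ask whether this matrix can be taken from a short list fixed in advance. We only require that the theorem still applies to every nonsingular affine function whose zero point lies in the interior of $X$. We show that a finite list of this kind exists if and only if $X$ is a polytope. On a polytope the list must contain at least as many matrices as there are complete flags of faces, so at least $(n+1)!$ matrices are always needed. On simplices and cross-polytopes the bound is sharp up to the factor $n(n+1)$.

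**Keywords:** zero point, stationary point, normal cone, polytope, flag, lower bound.

## 1 Introduction

The existence of a solution to a system of equations is often deduced from the behaviour of the system on the boundary of its domain. Such an argument is sensitive to the way the system is written down. Replacing the equations by independent linear combinations leaves the solutions unchanged, but may decide whether the boundary condition holds. One would therefore like to know how many reformulations have to be tried.

Let $X$ be a compact, convex set in $\mathbb{R}^n$ with non-empty interior. By Eaves (1971) a continuous function on $X$ has a stationary point, so it has a zero point if it has no stationary point on the boundary. A second sufficient condition follows from the coincidence theorem of Fan (1972). Herings, Koshevoy, Talman and Yang (2002) unified the two conditions for point-to-set mappings. Their theorem allows the mapping to be multiplied by any nonsingular matrix $A$. They illustrate this freedom with $f(x)=x$ on the unit ball, where $A=I$ fails and $A=-I$ succeeds. The theorem would be easier to apply if a few matrices, such as $\pm I$ or the diagonal sign matrices, were enough.

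In this paper we show that such an improvement is impossible even for affine functions, and that the obstruction lies in the facial structure of $X$. Call a list of matrices complete if it makes the theorem applicable to every nonsingular affine function with its zero point in the interior of $X$. We prove that only polytopes have a finite complete list, that every polytope has one, and that its length is at least the number of complete flags of the polytope. For an $n$-dimensional simplex the least length is between $(n+1)!$ and $n(n+1)\cdot(n+1)!$.

The closest earlier work that we know of comes from adaptive control. There is a finite set of matrices such that every nonsingular matrix, multiplied by one of them, has all its eigenvalues in the open left half-plane; see Byrnes and Willems (1984) and Mårtensson (1991). Such an unmixing set handles the affine functions on a ball that vanish at its centre. Our results show that no finite set does so when the zero point is free to move. We know of no earlier bounds on polytopes. Two of our tools are borrowed. Diagonal matrices with rapidly decreasing entries were used for stabilization by Fisher and Fuller (1958), and the dimension count in Lemma 4.2 follows the idea of the correct test sequences of Heintz and Schnorr (1980).

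Section 2 formulates the problem. Section 3 states the main theorem and treats sets that are not polytopes. Section 4 reduces the problem on a polytope to a combinatorial one and proves the lower bound. Section 5 gives the upper bounds for simplices, cross-polytopes and polygons.

## 2 The Matrix Selection Problem

Throughout, $X$ is a compact, convex set in $\mathbb{R}^n$ with non-empty interior, $B^n$ is the unit ball, and $e^j$ is the $j$-th unit vector. The normal cone of $X$ at $x$ is
$$N(X,x)=\{v\in\mathbb{R}^n \mid v^\top(x'-x)\le 0 \text{ for all } x'\in X\}.$$
A point $x$ is a *stationary point* of $f:X\to\mathbb{R}^n$ if $f(x)\in N(X,x)$. Every continuous function on a non-empty, compact, convex set has one; see Eaves (1971). The next result is Theorem 3.1 of Herings, Koshevoy, Talman and Yang (2002).

**Theorem 2.1** *Let $\phi$ be a bounded, upper semi-continuous mapping from $X$ to the non-empty, compact, convex subsets of $\mathbb{R}^n$. Let $A$ be a nonsingular matrix and $\pi$ an upper semi-continuous mapping from $B^n$ to the closed, convex subsets of $\mathbb{R}^n$. Then $\phi$ has a zero point, provided that for all $x\in X$ and $v\in N(X,x)\cap B^n$:*

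1. *$A\phi(x)\cap\pi(v)\cap\{\mu v\mid\mu\ge0\}$ is empty or contains $0^n$;*
2. *$A\phi(x)\cap\pi(v)$ is non-empty.*

For functions, only the choice of $A$ matters.

**Definition 2.2** A nonsingular matrix $A$ is *admissible* for $f:X\to\mathbb{R}^n$ if $Af(x)\notin N(X,x)$ for every $x\in\mathrm{bd}(X)$.

**Lemma 2.3** *Let $f$ be continuous with no zero point on $\mathrm{bd}(X)$. Conditions 1 and 2 hold for $f$, $A$ and some $\pi$ if and only if $A$ is admissible for $f$.*

Proof: If $A$ is admissible, take $\pi(v)=\mathbb{R}^n$ for all $v$. Otherwise $Af(x)\in N(X,x)$ at some boundary point $x$. For $v=Af(x)/\|Af(x)\|$, Condition 2 requires $Af(x)\in\pi(v)$, and then Condition 1 fails. □

We call $f$ *regular* if $f(x)=M(x-c)$ with $M$ nonsingular and $c\in\mathrm{int}(X)$. For such a function, $A$ is admissible exactly when $c$ is the only stationary point of $Af$. The matrix $-M^{-1}$ is admissible, so Theorem 2.1 applies to every regular function.

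**Definition 2.4** A set $\mathcal A$ of nonsingular matrices is a *complete list* for $X$ if it contains an admissible matrix for every regular function. The least cardinality of a complete list is denoted by $\alpha(X)$, with $\alpha(X)=\infty$ if no finite list is complete.

By Lemma 2.3, lower bounds on $\alpha(X)$ are valid however $\pi$ is chosen, even if it depends on both $f$ and $A$.

## 3 The Main Results

A *flag* of an $n$-dimensional polytope $P$ is a chain of faces $F_0\subset F_1\subset\dots\subset F_{n-1}$ with $\dim F_j=j$. Let $\mathrm{fl}(P)$ be the number of flags. A *cross-polytope* is the image of $\{x\mid\sum_i|x_i|\le1\}$ under an affine bijection.

**Theorem 3.1** *Let $X$ be a compact, convex set in $\mathbb{R}^n$ with non-empty interior.*

1. *The number $\alpha(X)$ is finite if and only if $X$ is a polytope.*
2. *If $X$ is a polytope, then $\alpha(X)\ge\mathrm{fl}(X)$.*
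3. *If $X$ is a simplex or a cross-polytope, then $\alpha(X)\le n(n+1)\,\mathrm{fl}(X)$.*

A $k$-dimensional polytope has at least $k+1$ facets, so the theorem gives $\alpha(X)\ge(n+1)!$ for every $X$. Hence no domain improves on the simplex by more than the factor $n(n+1)$. A simple polytope with $q$ vertices needs at least $q\cdot n!$ matrices. For the cube this is $2^n n!$.

The necessity in Part 1 is proved here, the sufficiency and Part 2 in Section 4, and Part 3 in Section 5. For $t>0$ let
$$D_t=\mathrm{diag}(1,t,\dots,t^{n-1}).$$

**Theorem 3.2** *Let $\mathcal A$ be a non-empty finite set of nonsingular matrices. There is a polytope $Q\subset X$ with at most $|\mathcal A|$ vertices such that every $c\in\mathrm{int}(X)\setminus Q$ is the zero point of a regular function for which no matrix of $\mathcal A$ is admissible.*

Proof: The support function of $X$ is differentiable almost everywhere, so almost every linear function has a unique minimizer on $X$. Choose $u\neq0^n$ such that, for every $A\in\mathcal A$, the function $(Au)^\top x$ has a unique minimizer $z^A$. Let $Q$ be the convex hull of these points.

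Given $c\in\mathrm{int}(X)\setminus Q$, take an affine function $g_1$ that vanishes at $c$ and is negative on $Q$. Extend it to a regular function $g=(g_1,\dots,g_n)$ with zero point $c$. Let $U$ be nonsingular with first column $u$. The functions $f^t=UD_tg$ are regular and converge uniformly on $X$ to $g_1u$ as $t\to0$.

Fix $A\in\mathcal A$ and a closed ball $B$ around $z^A$ on which $g_1<0$. Let $x^t$ be a stationary point of $Af^t$ on $X\cap B$. Every limit point of $x^t$ as $t\to0$ is a stationary point of $g_1Au$ on $X\cap B$. It therefore minimizes $(Au)^\top x$ on that set and equals $z^A$. For small $t$ the point $x^t$ thus lies in the interior of $B$ and is a stationary point of $Af^t$ on $X$. It differs from $c$, so $A$ is not admissible for $f^t$. Since $\mathcal A$ is finite, one value of $t$ serves for all $A$. □

If $\mathcal A$ is complete, then $\mathrm{int}(X)\subset Q$, and so $X=Q$ is a polytope.

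The next two examples show that the finiteness in Theorem 3.1 is lost if the boundary condition is strengthened to that of Fan, or if all continuous functions are allowed. In both, $n\ge2$, $X$ is a polytope, $v$ is an outer normal of a facet $F$, and $\mathcal A$ is any finite set of nonsingular matrices.

**Example 3.3** Fan's condition requires $y^\top Af(x)\le0$ for all $x\in X$ and $y\in N(X,x)$. Choose $u$ with $v^\top Au\ne0$ for all $A\in\mathcal A$, and a regular $g$ whose first component takes both signs on $F$. Define $f^t$ as above. For small $t$, each function $v^\top Af^t$ takes both signs on $F$. So $f^t$ satisfies Fan's condition for no $A\in\mathcal A$.

**Example 3.4** Choose a nonsingular $A_0$ such that no vector $A_0A^{-1}v$, $A\in\mathcal A$, lies on the ray through $v$. Start from $g(x)=c-x$ with $c\in\mathrm{int}(X)$. The complement of the ray is path-connected. We can therefore change $g$ near distinct relative interior points $x^A$ of $F$ so that it stays continuous, still avoids the ray on $F$, and satisfies $g(x^A)=A_0A^{-1}v$. Then $A_0$ is admissible for $A_0^{-1}g$, while no matrix of $\mathcal A$ is.

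## 4 Complete Lists on Polytopes

Let $P$ be an $n$-dimensional polytope. For a non-empty face $G$, let $N(G)$ be the normal cone of $P$ at the points of the relative interior $\mathrm{ri}(G)$. We use the following standard facts; see Ziegler (1995). The cone $N(G)$ is pointed, has dimension $n-\dim G$, and is contained in $N(P,x)$ for all $x\in G$. Its faces are the cones $N(G')$ with $G'\supset G$. The relative interiors of the normal cones partition $\mathbb{R}^n$.

For $w\ne0^n$, let $k(w)$ be the index of the last nonzero component of $w$. With $k=k(w)$, put
$$H(w)=\{y\in\mathbb{R}^n\mid y_1=\dots=y_{k-1}=0,\ y_kw_k\ge0\}.$$
The relation $y\in H(w)$ will turn out to be the limit, as $t\to0$, of the relation that $w$ is a positive multiple of $D_ty$.

A regular function $f$ is *$\delta$-generic*, for $\delta>0$, if on every $j$-dimensional linear subspace spanned by images under $f$ of vertices of $P$, $1\le j\le n$, we have
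$$\|(y_1,\dots,y_j)\|\ge\delta\|y\|.$$
It is *generic* if this holds for some $\delta$. If $f$ is regular, then $Vf$ is generic for almost every matrix $V$. The image of a proper face of dimension $j$ spans a subspace of dimension $j+1$ and does not contain $0^n$. Hence, for generic $f$,
$$f_1,\dots,f_{j+1}\text{ have no common zero on a proper face of dimension at most } j. \tag{1}$$

A nonsingular matrix $W$ is *transversal* if for every proper face $G$
$$k(Wv)\ge\dim G+1\quad\text{for all nonzero } v\in\mathrm{span}\,N(G). \tag{2}$$
Equivalently, the last $n-\dim G$ components of $Wv$ are linear coordinates on $\mathrm{span}\,N(G)$. Almost every matrix is transversal.

**Definition 4.1** A nonsingular matrix $W$ *screens* $f$ if $f(x)\notin H(Wv)$ for all $x\in\mathrm{bd}(P)$ and all nonzero $v\in N(P,x)$. The least number of matrices such that every generic regular function is screened by one of them is denoted by $\sigma(P)$.

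Three lemmas are needed to compare $\sigma(P)$ with $\alpha(P)$.

**Lemma 4.2** *Let $m=n(n+1)$. There are $\delta>0$ and nonsingular matrices $V_1,\dots,V_m$ such that for every regular $f$ at least one of the functions $V_if$ is $\delta$-generic.*

Proof: We use that the dimension of a semi-algebraic set does not increase under semi-algebraic maps or closure, and is at most the dimension of a projection plus the largest dimension of its fibres; see Bochnak, Coste and Roy (1998).

Order the vertices of $P$. For a set $S$ of $j$ vertices, $1\le j\le n$, let $z_S(f)\in\Lambda^j\mathbb{R}^n$ be the exterior product of their images, scaled to length one. If that product vanishes, put $z_S(f)=e^1\wedge\dots\wedge e^j$. The map $f\mapsto z(f)=(z_S(f))_S$ is semi-algebraic in the $m$ coefficients of $f$ and is invariant under positive scaling of $f$. The closure $Z$ of its image is therefore a compact semi-algebraic set of dimension at most $m-1$.

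For $z\in Z$ and an $n\times n$ matrix $V$, let $p_S(z,V)$ be the coefficient of $e^1\wedge\dots\wedge e^j$ in $(\Lambda^jV)z_S$. Since $z_S\ne0$, it is nonzero at some permutation matrix. So $p(z,\cdot)=\prod_Sp_S(z,\cdot)$ is a nonzero polynomial for every $z\in Z$. The set
$$\{(z,V_1,\dots,V_m)\mid z\in Z,\ p(z,V_i)=0\text{ for all } i\}$$
thus has dimension at most $m-1+m(n^2-1)<mn^2$. Hence its projection misses some tuple $(V_1,\dots,V_m)$ of nonsingular matrices.

By compactness, $\max_i|p(z,V_i)|$ is bounded away from zero on $Z$, while all factors are bounded above. So there is $\delta>0$ such that every $z\in Z$ has an index $i$ with
$$|p_S(z,V_i)|\ge\delta\,\|(\Lambda^{|S|}V_i)z_S\|\quad\text{for all } S.$$
Take $z=z(f)$ and a set $S$ of $j$ vertices with independent images. The inequality says that the projection of $\mathrm{span}\,V_if(S)$ onto the first $j$ coordinates has determinant at least $\delta$ in absolute value. Its singular values are at most one, so each is at least $\delta$. □

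**Lemma 4.3** *Let $f$ be $\delta$-generic, $G$ a proper face, and $w\ne0^n$. If $f(G)\cap H(w)=\emptyset$, then $\mathrm{dist}(y,H(w))\ge2^{-n}\delta\|y\|$ for all $y\in f(G)$.*

Proof: Write $H=H(w)$ and $k=k(w)$. By Carathéodory's theorem, each point of $f(G)$ lies in a cone $C$ generated by $j\le n$ independent images of vertices of $G$. Every such cone meets $H$ only in $0^n$. We show by induction on $j$ that each unit vector $y\in C$ has distance $d\ge2^{-j}\delta$ to $H$. For $j=0$ there is nothing to prove.

If $j<k$, then $d\ge\|(y_1,\dots,y_j)\|\ge\delta$. So let $j\ge k$, and assume $d<\delta/2$. Let $y'$ be the vector of $\mathrm{span}\,C$ whose first $j$ components agree with those of the point of $H$ nearest to $y$. Then $y'\in H$ and $\|y-y'\|\le d/\delta<1/2$. In particular $y'\ne0^n$, so $y'\notin C$. The segment from $y$ to $y'$ therefore contains a point $y''$ of a proper face of $C$. We have $\|y''\|\ge1/2$, and $\mathrm{dist}(y'',H)\le d$ by convexity. The induction hypothesis gives $d\ge2^{-(j-1)}\delta/2$. □

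**Lemma 4.4** *Let $f$ be generic and $W$ transversal. If $W$ does not screen $f$, then $W^{-1}D_t$ is not admissible for $f$ for any sufficiently small $t>0$.*

Proof: There are a proper face $G$, a point $x\in\mathrm{ri}(G)$ and a nonzero $v\in N(G)$ with $f(x)\in H(Wv)$. Let $k=k(Wv)$. From (1) we get $\dim G\ge k-1$, and from (2) we get $\dim G\le k-1$.

By (2), $v$ lies in the normal cone of no larger face, so $v\in\mathrm{ri}(N(G))$. By (1), $f_k(x)\ne0$, so after a positive scaling of $v$ we have $(Wv)_k=f_k(x)$. Also by (1), $x$ is the only common zero of $f_1,\dots,f_{k-1}$ on $\mathrm{aff}\,G$, because a line of zeros would meet a smaller face.

Consider the following $n$ linear equations in $(x',v')$, an element of the $n$-dimensional space $\mathrm{aff}\,G\times\mathrm{span}\,N(G)$:
$$f_i(x')=t^{k-i}(Wv')_i\ \ (i<k),\qquad (Wv')_k=f_k(x'),\qquad (Wv')_i=t^{i-k}f_i(x')\ \ (i>k).$$
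At $t=0$ the first $k-1$ equations force $x'=x$, and the others then force $v'=v$ by transversality. So the system is nonsingular at $t=0$, and for small $t>0$ it has a solution in $G\times N(G)$. This solution satisfies $W^{-1}D_tf(x')=t^{k-1}v'\in N(P,x')$. □

**Theorem 4.5** *For every $n$-dimensional polytope $P$,*
$$\sigma(P)\le\alpha(P)\le n(n+1)\,\sigma(P)<\infty.$$

Proof: We start with finiteness. Let $f(x)=M(x-c)$ be regular and $W=-(M^\top)^{-1}$. For nonzero $v\in N(P,x)$ we have $f(x)^\top Wv=v^\top(c-x)<0$, whereas $y^\top w\ge0$ for $y\in H(w)$. So every regular function is screened by some matrix. Which functions a matrix $W$ screens depends only on the collections
$$\{H(Wv)\mid v\in N(G),\ v\ne0^n\},$$
one for each proper face $G$. There are only $2n$ sets $H(w)$ and finitely many faces. Hence $\sigma(P)<\infty$.

Next, let $\mathcal W$ be a set of $\sigma(P)$ matrices as in Definition 4.1, and take $\delta$ and $V_1,\dots,V_m$ from Lemma 4.2. We claim that there is $t>0$ such that $W^{-1}D_t$ is admissible for $g$ whenever $g$ is $\delta$-generic and $W\in\mathcal W$ screens $g$. The claim implies that
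$$\{W^{-1}D_tV_i\mid W\in\mathcal W,\ 1\le i\le m\}$$
is a complete list, which gives the second inequality.

Suppose the claim is false. Passing to a subsequence, we find a fixed $W\in\mathcal W$, a fixed proper face $G$, numbers $t_r\to0$, and $\delta$-generic functions $g^r$ screened by $W$, together with points $x^r\in G$ satisfying $D_{t_r}g^r(x^r)\in WN(G)$. Let $y^r$ and $w^r$ be the unit vectors in the directions of $g^r(x^r)$ and $D_{t_r}g^r(x^r)$. We may assume that $y^r\to y$ and $w^r\to w\in WN(G)$. With $k=k(w)$ we have
$$y^r_kw^r_k\ge0,\qquad y^r_iw^r_k=t_r^{\,k-i}y^r_kw^r_i\quad(i<k).$$
In the limit this gives $y\in H(w)$. But $g^r(G)\cap H(w)=\emptyset$, since $W$ screens $g^r$. By Lemma 4.3 every $y^r$ has distance at least $2^{-n}\delta$ to $H(w)$, a contradiction.

Finally, let $\mathcal A$ be a finite complete list. Choose a nonsingular $U$ such that $W_A=(AU)^{-1}$ is transversal for all $A\in\mathcal A$. Let $f$ be generic. The functions $UD_tf$ are regular, so some $A\in\mathcal A$ is admissible for them along a sequence $t\to0$. Equivalently, $W_A^{-1}D_t$ is admissible for $f$ along this sequence. By Lemma 4.4, $W_A$ screens $f$. Thus $\sigma(P)\le|\mathcal A|$. □

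This completes Part 1 of Theorem 3.1. Part 2 follows from the next result.

**Theorem 4.6** *For every $n$-dimensional polytope $P$ it holds that $\sigma(P)\ge\mathrm{fl}(P)$.*

Proof: We construct one test function for each flag and show that a matrix screens at most one of them.

*Step 1: a function for each flag.* Let $F_0\subset\dots\subset F_{n-1}$ be a flag and put $F_{-1}=\emptyset$. We choose affine functions $f_1,\dots,f_n$ by repeatedly cutting off a vertex. Let $Z_k$ be the set of common zeros of $f_1,\dots,f_k$ in $\mathbb{R}^n$, with $Z_0=\mathbb{R}^n$. We maintain the property that for every face $G$ strictly containing $F_{k-1}$, including $G=P$,
$$Z_k\cap\mathrm{ri}(G)\ne\emptyset\quad\text{and}\quad\dim(Z_k\cap\mathrm{aff}\,G)=\dim G-k. \tag{3}$$

This holds for $k=0$. Suppose it holds for some $k<n$. Then every $k$-dimensional face $G\supset F_{k-1}$ meets $Z_k$ in a single point $x^G\in\mathrm{ri}(G)$. These points are distinct vertices of $P\cap Z_k$. So we can choose $f_{k+1}$ positive at $x^{F_k}$ and negative at all the others.

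A face $G$ strictly containing $F_k$ also contains a second $k$-dimensional face through $F_{k-1}$. Hence $f_{k+1}$ takes both signs on $G\cap Z_k$. It is therefore non-constant on that set and vanishes at a point of its relative interior, which is $\mathrm{ri}(G)\cap Z_k$. This proves (3) for $k+1$.

For $k=n$ and $G=P$, property (3) says that $f$ is regular. By construction, $f$ also has the following property.

(T) If $1\le k\le n$ and $G\neq F_{k-1}$ is a $(k-1)$-dimensional face containing $F_{k-2}$, then some $x\in G$ satisfies $f_1(x)=\dots=f_{k-1}(x)=0$ and $f_k(x)<0$.

Each of these points lies in $\mathrm{ri}(G)$ and solves a nonsingular linear system on $\mathrm{aff}\,G$. So (T) survives small perturbations, and we may take $f$ generic.

*Step 2: a flag for each transversal matrix.* Let $W$ be transversal. We construct a flag $G_0\subset\dots\subset G_{n-1}$ and vectors $v^k\in\mathrm{ri}(N(G_{k-1}))$ such that the last nonzero component of $Wv^k$ is the $k$-th and is negative.

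Put $v^1=-W^{-1}e^1$. By (2), the face $G_0$ with $v^1\in\mathrm{ri}(N(G_0))$ is a vertex. Suppose $v^k$ is given and $k<n$. By transversality there is $u\in\mathrm{span}\,N(G_{k-1})$ with $(Wu)_{k+1}=-1$ and $(Wu)_i=0$ for $i>k+1$. The curve $v^k\cos\theta+u\sin\theta$ runs from $v^k$ to $-v^k$. Since $N(G_{k-1})$ is pointed, the curve meets its relative boundary at a point $v^{k+1}$ with $\sin\theta>0$. The last nonzero component of $Wv^{k+1}$ is the $(k+1)$-th and is negative. The face $G_k$ with $v^{k+1}\in\mathrm{ri}(N(G_k))$ strictly contains $G_{k-1}$, and by (2) it has dimension $k$.

*Step 3: comparison.* Let $f$ be the test function of a flag $(F_j)$ different from $(G_j)$. Let $k$ be the least index with $G_{k-1}\ne F_{k-1}$. Property (T) gives $x\in G_{k-1}$ with $f(x)\in H(Wv^k)$. So a transversal matrix screens at most one test function.

The same is true of every nonsingular matrix. Indeed, the relation $y\in H(w)$ is closed in $\mathbb{R}^n\times(\mathbb{R}^n\setminus\{0^n\})$, and the pairs $(x,v)$ with $v\in N(P,x)$ and $\|v\|=1$ form a compact set. So the matrices that screen two given functions form an open set, which contains a transversal matrix unless it is empty. Hence $\mathrm{fl}(P)$ matrices are needed to screen all test functions. □

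## 5 Sharpness of the Bound

In this section we show that $\sigma(P)=\mathrm{fl}(P)$ for simplices and cross-polytopes. In both cases a function selects its matrix by a descent through polytopes of decreasing dimension, based on the following lemma.

**Lemma 5.1** *Let $f$ be generic on $P$. Let $Q$ be a polytope of dimension $k\ge1$ whose proper faces are proper faces of $P$. Suppose that $f_1,\dots,f_k$ vanish at a point of $\mathrm{ri}(Q)$. Then $f_1,\dots,f_{k-1}$ have exactly two common zeros $a$ and $b$ on the relative boundary of $Q$. They lie in the relative interiors of different facets of $Q$, and can be named so that $f_k(a)>0>f_k(b)$.*

Proof: A line of common zeros of $f_1,\dots,f_k$ in $\mathrm{aff}\,Q$ through the given point would meet a proper face of $Q$, contradicting (1). So $(f_1,\dots,f_k)$ is injective on $\mathrm{aff}\,Q$. The common zeros of $f_1,\dots,f_{k-1}$ therefore form a line through $\mathrm{ri}(Q)$ on which $f_k$ is strictly monotone. This line meets the relative boundary in two points, which share no facet and at which $f_k$ has opposite signs. By (1), neither lies in a face of dimension less than $k-1$. □

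**Example 5.2** If $P$ is a simplex, then $\sigma(P)=(n+1)!$.

Proof: For each ordering $x^0,\dots,x^n$ of the vertices define a nonsingular matrix $W$ by
$$(Wv)_k=v^\top x^k-\frac1k\sum_{i=0}^{k-1}v^\top x^i,\qquad k=1,\dots,n.$$
By Theorem 4.6 it suffices to show that every generic $f$ is screened by one of these matrices.

Put $F_n=P$. For $k=n,\dots,1$, apply Lemma 5.1 to $F_k$ to obtain points $a^k$ and $b^k$, and let $F_{k-1}$ be the facet of $F_k$ containing $a^k$. The point $a^k$ provides the hypothesis of the lemma at the next step. Order the vertices so that $F_k$ is the convex hull of $x^0,\dots,x^k$, and take the corresponding $W$.

Let $v\in N(P,x)$ be nonzero, $w=Wv$ and $k=k(w)$, and suppose that $f_1(x)=\dots=f_{k-1}(x)=0$. We must show that $w_kf_k(x)<0$. Write $h_i=v^\top x^i$. Since $w_k\ne0$, the numbers $h_0,\dots,h_k$ are not all equal. Since $w_i=0$ for $i>k$, every later $h_i$ equals their average. The point $x$ is a convex combination of vertices with maximal $h_i$, so it lies on the relative boundary of $F_k$. Hence $x$ is $a^k$ or $b^k$.

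If $w_k<0$, then $h_k$ is not maximal, so $x\in F_{k-1}$ and $x=a^k$. If $w_k>0$, then $h_0,\dots,h_{k-1}$ are not all maximal, so $x\notin\mathrm{ri}(F_{k-1})$ and $x=b^k$. In both cases $w_kf_k(x)<0$. □

**Example 5.3** If $P=\{x\in\mathbb{R}^n\mid\sum_i|x_i|\le1\}$, then $\sigma(P)=2^nn!$.

Proof: There are $2^nn!$ flags, so it suffices to show that every generic $f$ is screened by a signed permutation matrix.

Put $E_n=\mathbb{R}^n$. Suppose $E_k$ is a $k$-dimensional coordinate subspace and $f_1,\dots,f_k$ vanish at a point of $E_k\cap\mathrm{int}(P)$. Lemma 5.1, applied to $P\cap E_k$, gives points $a^k$ and $b^k$. Each has exactly $k$ nonzero components, and their signs differ at some index $i_k$. Let $E_{k-1}=\{x\in E_k\mid x_{i_k}=0\}$. The open segment between $a^k$ and $b^k$ lies in $\mathrm{int}(P)$ and meets $E_{k-1}$, so the construction continues. Define $W$ by
$$(Wv)_k=-\mathrm{sign}(a^k_{i_k})\,v_{i_k},\qquad k=1,\dots,n.$$

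Let $v\in N(P,x)$ be nonzero and $k=k(Wv)$, and suppose that $f_1(x)=\dots=f_{k-1}(x)=0$. Then $v\in E_k$. Whenever $x_i\ne0$, the component $v_i$ is nonzero and has the sign of $x_i$. So $x\in E_k$, and $x$ is $a^k$ or $b^k$. In the first case $(Wv)_k<0<f_k(x)$, and in the second $f_k(x)<0<(Wv)_k$. Hence $W$ screens $f$. □

If $\mathcal A$ is complete for $X$ and $T$ is nonsingular, then $(T^\top)^{-1}\mathcal A$ is complete for every translate of $TX$. So $\alpha$ is an affine invariant, and the two examples together with Theorem 4.5 prove Part 3 of Theorem 3.1.

In the plane the number of flags gives the right order of magnitude for every polytope.

**Example 5.4** If $P$ is a polygon with $q$ vertices, then $2q\le\alpha(P)\le24q$.

Proof: There are $2q$ flags, so it suffices to show that $\sigma(P)\le4q$. The unit normals of the edges and their negatives divide the circle into at most $2q$ open arcs. Choose one vector $u$ in each arc, and take both orthogonal matrices $W$ with $Wu=e^1$.

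Given a generic $f$, use an arc whose closure contains the direction of $-\nabla f_1$. The unique maximizer $x^+$ of $u^\top x$ on $P$ minimizes $f_1$, and the unique minimizer $x^-$ maximizes $f_1$. So $f_1(x^+)<0<f_1(x^-)$, which settles the case $k(Wv)=1$.

Removing $x^+$ and $x^-$ splits the boundary into two paths. For nonzero normals $v$, the number $(Wv)_2$ is positive along one path and negative along the other. Each path contains one zero of $f_1$, and $f_2$ has opposite signs at these two zeros. One of the two choices of $W$ therefore also settles the case $k(Wv)=2$. □

We do not know whether the factor $n(n+1)$ can be removed for the simplex. Nor do we know whether, for $n\ge3$, the ratio $\alpha(P)/\mathrm{fl}(P)$ is bounded in terms of $n$ alone. By Theorem 4.5 the second question depends only on the numbers $\sigma(P)$.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

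[2] C.I. Byrnes and J.C. Willems, "Adaptive stabilization of multivariable linear systems", *Proceedings of the 23rd IEEE Conference on Decision and Control*, Las Vegas (1984) 1574-1577.

[3] B.C. Eaves, "On the basic theorem of complementarity", *Mathematical Programming* 1 (1971) 68-75.

[4] K. Fan, "A minimax inequality and applications", in O. Shisha (ed.), *Inequalities III*, Academic Press, New York (1972), pp. 103-113.

[5] M.E. Fisher and A.T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes", *Proceedings of the Cambridge Philosophical Society* 54 (1958) 417-425.

[6] J. Heintz and C.P. Schnorr, "Testing polynomials which are easy to compute", *Proceedings of the 12th ACM Symposium on Theory of Computing* (1980) 262-272.

[7] P.J.J. Herings, G.A. Koshevoy, A.J.J. Talman and Z. Yang, "A general existence theorem of zero points", CentER Discussion Paper 2002-107, Tilburg University (2002). Journal version in *Journal of Optimization Theory and Applications* 120 (2004) 375-394.

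[8] B. Mårtensson, "The unmixing problem", *IMA Journal of Mathematical Control and Information* 8 (1991) 367-377.

[9] G.M. Ziegler, *Lectures on Polytopes*, Springer, New York, 1995.
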